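# A Rank-One Criterion and a Square-Root Barrier for Generalized Nonconvex Hyperspectral Anomaly Detection with a Fixed Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperspectral anomaly detection model of Yu and Bai applies one concave function both to the singular values of the background coefficients and to the norms of the anomalous pixels. We determine how far its error bound can be improved when the dictionary is fixed in advance. We ask that global minimizers recover, at all amplitudes, every anomaly with at most $d$ pixels per row and column from every background whose $n_3$ Fourier slices have leverage scores at most $1/N$. For an orthogonal dictionary and any two concave penalties, we prove that this property is equivalent, up to absolute constant factors in $N$ and $d$, to two scalar inequalities that come from rank-one scenes. For a common penalty with dilation indices $p\le q$ and dictionaries of spectral norm at most one, the largest possible $d$ has order $N^{(2-q)/(2-p)+o(1)}/\sqrt{n_3}$. In particular, with such dictionaries the capped $\ell_1$, MCP, and logarithmic penalties require $d\le2\sqrt{N/n_3}$ for every choice of parameters. This order is attained, while power penalties attain $N/\sqrt{n_3}$. The constants in the impossibility results are small, but those in the recovery results are large.

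**Key words.** hyperspectral anomaly detection, concave penalties, exact recovery, lower bound, matrix scaling

**MSC codes.** 15A69, 15A42, 90C26

## 1. Introduction.

A hyperspectral image is a third order tensor with two spatial modes and one spectral mode. Many anomaly detectors split it into a background of low rank and a remainder supported on few pixels. Rank and cardinality are usually replaced by surrogates, and concave surrogates are popular because they shrink large values less than norms do. The theory of such decompositions falls into a convex part and a nonconvex part.

The convex part began with Candès et al. [1] for random supports and Chandrasekaran et al. [2] for deterministic ones. Suppose that the leverage scores of the background are at most $1/N$, so that $N=n/(\mu r)$ for a $\mu$-incoherent $n\times n$ matrix of rank $r$. The analysis in [2] permits order $\sqrt N$ corruptions per row and column. Hsu, Kakade, and Zhang [6] and Chen et al. [3] improved this to the optimal order $N$. For the tensor nuclear norm with an entrywise $\ell_1$ term, random and deterministic guarantees appear in [10] and [13], respectively.

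In the nonconvex part, Netrapalli et al. [11] reached order $N$ with an alternating projection algorithm. Zheng et al. [18] proved local optimality of the true pair for a ratio penalty, and Gong, Lai, and Ma [5] studied a factorized $\ell_1$ model with random supports. For global minimizers with power penalties, Zhang et al. [17] gave an error bound proportional to the size of the true anomaly.

Yu and Bai [16] introduced a generalized nonconvex model, called GNBRL, in which one arbitrary concave function $\psi$ serves for both low rank and sparsity. They listed eight choices of $\psi$ and selected capped $\ell_1$ for their experiments. Their error bound [16, Theorem 3.10] covers the whole class, but it is again proportional to the size of the true anomaly. This leaves open when the error is zero, and whether the answer depends on $\psi$. To our knowledge, no earlier work gives matching necessary and sufficient conditions for this class.

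Our contributions concern global minimizers, a dictionary chosen before the scene, and recovery that is uniform over amplitudes.

(1) For an orthogonal dictionary and every pair of concave penalties, we characterize exact recovery up to absolute constant factors in $N$ and $d$ (Theorem 3.2). Two families of rank-one scenes decide recovery for all ranks and all anomaly patterns.

(2) For a common penalty, we compute the exponent of the recovery threshold from the dilation indices of $\psi$ (Theorem 3.4). The impossibility half holds for every fixed dictionary, and depends on it only through a bound on its norm. With norm at most one, five of the eight functions in [16] stop at order $\sqrt{N/n_3}$. Thus the square root, which could be removed from the convex analysis, is unavoidable for these functions.

(3) We prove a perturbation inequality for concave spectral functions at an incoherent matrix, with no restriction on the size of the perturbation (Proposition 4.4). Its proof rescales rows and columns until a second order estimate becomes effective.

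Several ingredients are borrowed. Our second test scene adapts an example from matrix rigidity [9], which Tanner, Thompson, and Vary [15] used to show that low rank plus sparse matrices need not form a closed set. The rescaling is a variant of Sinkhorn's [14]. Testing against sparse sign matrices comes from the convex theory [2, 6]. Reducing concave functions to capped linear ones is a standard device for singular value inequalities; see, e.g., [4].

Section 2 fixes notation. Section 3 states the criterion, proves its necessity, and derives the thresholds. Section 4 proves sufficiency. Section 5 gives examples, and section 6 concludes.

## 2. Preliminaries on tensors and penalties.

Let $[n]=\{1,\dots,n\}$, and let $\mathbf 1_N$ be the indicator vector of $[N]$, padded with zeros as needed. For complex matrices, $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^HY)$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$, and $X^\dagger$ is the pseudoinverse.

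For $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, let $\bar X^{(k)}$ be the $k$th frontal slice of its discrete Fourier transform along the third mode. The t-product $\mathcal A*\mathcal L$ [7] has Fourier slices $\bar A^{(k)}\bar L^{(k)}$, and $\|\mathcal A\|=\max_k\|\bar A^{(k)}\|$. A tensor is orthogonal if its Fourier slices are unitary, and $\mathcal I$ is the identity tensor. Parseval's identity reads

$$\|\mathcal X(i,j,:)\|_F^2=\frac1{n_3}\sum_k|\bar X^{(k)}_{ij}|^2. \tag{2.1}$$

**Definition 2.1 (penalty).** *A penalty is a continuous, nondecreasing, concave function $\psi:\mathbb R_+\to\mathbb R_+$ with $\psi(0)=0$ that is not identically zero.*

Apart from the zero function, this is the class in [16, Assumption 3.1]. A penalty is subadditive and positive on $(0,\infty)$, and it satisfies

$$\min\{t,1\}\psi(x)\le\psi(tx)\le\max\{t,1\}\psi(x),\qquad t,x\ge0. \tag{2.2}$$

For a matrix, put $\|M\|_\psi=\sum_i\psi(\sigma_i(M))$. Multiplying $M$ on either side by a contraction does not increase this quantity. Rotfel'd's inequality [12] states that $\|M+M'\|_\psi\le\|M\|_\psi+\|M'\|_\psi$. For tensors and penalties $\psi,\phi$, put

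$$\|\mathcal X\|_\psi=\frac1{n_3}\sum_k\|\bar X^{(k)}\|_\psi,\qquad |\mathcal X|_\phi=\sum_{i,j}\phi(\|\mathcal X(i,j,:)\|_F).$$

The second quantity is written $\|\mathcal X\|_{\ell^\phi_{F,1}}$ in [16].

**Definition 2.2 (spread and sparse tensors).** *A matrix is $N$-spread if the orthogonal projections onto its column space and its row space have all diagonal entries at most $1/N$. A tensor is $N$-spread if each Fourier slice is. A set $\Omega\subseteq[n_1]\times[n_2]$ is $d$-sparse if each row and each column contains at most $d$ of its elements. A tensor is $d$-sparse if its nonzero tubes lie in such a set.*

A *line* is a row or a column, and a *matching* is a $1$-sparse set. The tensor $\mathcal X_\Omega$ keeps the tubes in $\Omega$ and sets the others to zero.

## 3. Exactness of the generalized nonconvex model.

We first define exactness, then state the criterion, and finally compute the threshold for a common penalty.

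### 3.1. The model with a fixed dictionary.

Given a dictionary $\mathcal A\in\mathbb R^{n_1\times n\times n_3}$ and penalties $\psi,\phi$, consider

$$\min_{\mathcal L,\mathcal S}\ F(\mathcal L,\mathcal S):=\|\mathcal L\|_\psi+|\mathcal S|_\phi\quad\text{s.t.}\quad\mathcal X=\mathcal A*\mathcal L+\mathcal S. \tag{3.1}$$

The model [16, (3.5)] with its dictionary held fixed is the case $\phi=\lambda\psi$, where $\lambda=\lambda_2/\lambda_1$.

**Definition 3.1.** *Model (3.1) is $(N,d)$-exact if, whenever $\mathcal X=\mathcal B^\natural+\mathcal S^\natural$ with $\mathcal B^\natural$ $N$-spread and $\mathcal S^\natural$ $d$-sparse, a minimizer exists and every minimizer has $\mathcal S=\mathcal S^\natural$.*

If $\mathcal A$ is $c$ times an orthogonal tensor, the substitution $\mathcal L\mapsto\mathcal A*\mathcal L$ gives the model with dictionary $\mathcal I$ and spectral penalty $\psi(\cdot/c)$. We therefore state the criterion for $\mathcal A=\mathcal I$, which is also the setting of [16, Remark 3.14].

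### 3.2. A rank-one criterion.

Write $\tilde\psi(x)=\psi(\sqrt{n_3}\,x)/n_3$. We say that $(\psi,\phi)$ *passes the tests at $(N,d)$* if, for all $x,a,h\ge0$,

$$\psi(Nx)\le N^2\phi(x), \tag{T1}$$

$$d^2\phi(h)\le\tilde\psi(Na+dh)-\tilde\psi(Na)+2dN\phi\big(\sqrt{ah}\big). \tag{T2}$$

**Theorem 3.2.** *Let $\mathcal A=\mathcal I$, let $\psi,\phi$ be penalties, and put $C_0=10^{16}$.*

1. *Let $N,d$ be positive integers with $N+d\le\min\{n_1,n_2\}$. If (3.1) is $(N,d)$-exact, then $(\psi,\phi)$ passes the tests at $(N,d)$.*
2. *If $(\psi,\phi)$ passes the tests at real numbers $N,d>0$, then (3.1) is $(C_0N,d/C_0)$-exact for all $n_1,n_2$. More generally, let $\mathcal X=\mathcal B^\natural+\mathcal S^\natural$, where $\mathcal B^\natural$ is $C_0N$-spread and $\mathcal S^\natural$ is arbitrary. Then every feasible pair and every $(d/C_0)$-sparse set $\Omega$ satisfy*

$$|\mathcal S-\mathcal S^\natural|_\phi\le4|\mathcal S^\natural_{\Omega^c}|_\phi+2\big(F(\mathcal L,\mathcal S)-F(\mathcal B^\natural,\mathcal S^\natural)\big). \tag{3.2}$$

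*Proof of part 1.* Let $\mathcal B^\natural$ have first frontal slice $x\mathbf 1_N\mathbf 1_N^T$ and all other frontal slices zero, and let $\mathcal S^\natural=0$. The true pair costs $\psi(Nx)$, and $(0,\mathcal X)$ costs $N^2\phi(x)$. This gives (T1).

For a real matrix $M$, let $[M]$ be the tensor whose frontal slices all equal $M/\sqrt{n_3}$. Its tube norms are $|M_{ij}|$, and $\|[M]\|_\psi=\|M\|_{\tilde\psi}$. Put $\boldsymbol u=\mathbf 1_N$ and $\boldsymbol v=\mathbf 1_{N+d}-\mathbf 1_N$. The true pair $\mathcal B^\natural=[a\boldsymbol u\boldsymbol u^T]$, $\mathcal S^\natural=[h\boldsymbol v\boldsymbol v^T]$ costs $\tilde\psi(Na)+d^2\phi(h)$. With $\boldsymbol w=\sqrt a\,\boldsymbol u+\sqrt h\,\boldsymbol v$, the pair

$$\mathcal L=[\boldsymbol w\boldsymbol w^T],\qquad\mathcal S=-\sqrt{ah}\,[\boldsymbol u\boldsymbol v^T+\boldsymbol v\boldsymbol u^T]$$

is feasible and costs $\tilde\psi(Na+dh)+2dN\phi(\sqrt{ah})$. This gives (T2). ∎

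Part 2 is proved in section 4. We record one consequence of the tests. With $D=d\sqrt{n_3}$, (T2) at $a=0$ says that $D^2\phi(x)\le\psi(Dx)$. If $D>N$, then (2.2) and (T1) give $\psi(Dx)\le DN\phi(x)$, a contradiction for $x>0$. Hence the tests imply

$$d\sqrt{n_3}\le N. \tag{3.3}$$

**Remark 3.3.** With the weights of [16, Corollary 3.12], the bound of Yu and Bai is $|\mathcal S^\star-\mathcal S^\natural|_\psi\le4|\mathcal S^\natural|_\psi$. Inequality (3.2) removes any sufficiently sparse pattern from the right-hand side. This requires a different range of weights. For $\mathcal A=\mathcal I$ and $\psi(x)=x^p$, their hypothesis is $\lambda>\min\{n_1,n_2\}^{1-p/2}\ge1$. Rotfel'd's inequality, Jensen's inequality, and (2.1) give $\|\mathcal X\|_\psi\le\|\mathcal L\|_\psi+|\mathcal S|_\psi$ for every feasible pair. So when $\lambda>1$, every minimizer has $\mathcal S^\star=0$.

### 3.3. The threshold for a common penalty.

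For $t\ge1$, let $\psi^-(t)$ and $\psi^+(t)$ be the infimum and supremum of $\psi(tx)/\psi(x)$ over $x>0$. The dilation indices of $\psi$ (see [8]) are

$$p_\psi=\sup_{t>1}\frac{\log\psi^-(t)}{\log t},\qquad q_\psi=\inf_{t>1}\frac{\log\psi^+(t)}{\log t}.$$

Both lie in $[0,1]$ by (2.2). The function $\psi^-$ is supermultiplicative, $\psi^+$ is submultiplicative, and both are nondecreasing. Iterating a nearly extremal value of $t$ therefore gives bounds

$$C^{-1}t^p\le\frac{\psi(tx)}{\psi(x)}\le Ct^q\qquad(t\ge1,\ x>0), \tag{3.4}$$

where $p,q\in[0,1]$ may be taken arbitrarily close to $p_\psi,q_\psi$, and $C\ge1$ depends on $\psi,p,q$. In particular, $p_\psi\le q_\psi$.

**Theorem 3.4.** *Let $\phi=\lambda\psi$ and $0<c\le N$.*

1. *Let $1\le d\le N\le\min\{n_1,n_2\}$ be integers. If (3.1) is $(N,d)$-exact for some $\lambda>0$ and some dictionary with $\|\mathcal A\|\le c$, then*

$$d\sqrt{n_3}\le2c\,(N/c)^{\theta_\psi},\qquad\theta_\psi:=\frac{2-q_\psi}{2-p_\psi}\in\Big[\frac12,1\Big]. \tag{3.5}$$

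2. *Suppose that (3.4) holds with $0\le p\le q\le1$, and put $\theta=(2-q)/(2-p)$. With $\mathcal A=c\mathcal I$ and $\lambda=C(N/c)^q/N^2$, model (3.1) is $(C_0N,d)$-exact whenever*

$$d\sqrt{n_3}\le\frac{c\,(N/c)^\theta}{2C^3C_0}.$$

*Proof.* (1) For a sign vector $\boldsymbol u$ supported on $[N]$, the tensor whose Fourier slices all equal $\boldsymbol u\mathbf 1_N^T$ is $N$-spread. Exactness requires it to be representable by $\mathcal A$. Hence the range of each $A_k:=\bar A^{(k)}$ contains $\boldsymbol e_1,\dots,\boldsymbol e_N$. Since $A_k^\dagger A_k$ is a contraction, the cheapest coefficients representing a tensor $\mathcal B$ have Fourier slices $A_k^\dagger\bar B^{(k)}$. Put

$$m_k^2=\frac1N\sum_{i\le N}\|A_k^\dagger\boldsymbol e_i\|^2,\qquad m=\min_km_k.$$

Then $m\ge1/c$, so $Nm\ge1$.

Averaging over signs gives sign vectors $\boldsymbol u_k$ on $[N]$ with $\|A_k^\dagger\boldsymbol u_k\|^2\ge Nm^2$. They can be chosen equal at conjugate frequencies. The background with Fourier slices $x\boldsymbol u_k\mathbf 1_N^T$ is then real and $N$-spread. Representing it costs at least $\psi(Nmx)$, while declaring it anomalous costs $\lambda N^2\psi(x)$. As $x$ is arbitrary,

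$$\lambda N^2\ge\psi^+(Nm)\ge(Nm)^{q_\psi}. \tag{3.6}$$

Next choose $k$ with $m_k=m$. Take the $d$ indices $i\le N$ with the smallest $\|A_k^\dagger\boldsymbol e_i\|$, and average over signs. This gives a sign vector $\boldsymbol u$ on these indices with $\|A_k^\dagger\boldsymbol u\|^2\le dm^2$. Let the background be zero. Let the anomaly have Fourier slice $\sqrt{n_3}\,h\,\boldsymbol u\mathbf 1_d^T$ at $k$ and at its conjugate frequency, and zero elsewhere.

The anomaly costs at least $\lambda d^2\psi(h)$. With $D=d\sqrt{n_3}$, representing it by the dictionary costs at most $2\psi(Dmh)/n_3$. If $Dm\ge1$, exactness for all $h$ gives

$$\lambda D^2\le2\psi^-(Dm)\le2(Dm)^{p_\psi}.$$

Together with (3.6), this yields $(Dm)^{2-p_\psi}\le2(Nm)^{2-q_\psi}$, and so $Dm\le2(Nm)^{\theta_\psi}$. The last inequality also holds if $Dm<1$. Since $\theta_\psi\le1$ and $m\ge1/c$, (3.5) follows.

(2) Put $R=N/c\ge1$, $\kappa=1/(2C^3)$, and $d_0=\kappa cR^\theta/\sqrt{n_3}$. By Theorem 3.2, it suffices to show that $(\psi(\cdot/c),\lambda\psi)$ passes the tests at $(N,d_0)$. Test (T1) is the upper bound in (3.4).

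For (T2), we may assume $h>0$. Note that $d_0/N\le\kappa$. Also $\lambda n_3d_0^2=C\kappa^2R^{p\theta}$, because $q-2+2\theta=p\theta$. Put $x=\sqrt{n_3}Ra$, $y=\kappa R^\theta h$, and $s=\sqrt{ah}$. If $2N\psi(s)\ge d_0\psi(h)$, then (T2) holds by its last term alone. So assume that

$$\psi(s)<\frac{d_0}{2N}\psi(h),$$

which implies $s<h$. It is enough to prove

$$\psi(x+y)-\psi(x)\ge C\kappa^2R^{p\theta}\psi(h). \tag{3.7}$$

If $x\le s$, then $\psi(x)\le\frac\kappa2\psi(h)\le\frac\kappa2\psi(R^\theta h)$. If $x>s$, then $s>0$, and two applications of (3.4) give

$$\psi(x)\psi(h)\le C^2\Big(\frac{xh}{s^2}\Big)^q\psi(s)^2\le C^2n_3R^q\frac{d_0^2}{4N^2}\psi(h)^2=\frac{C^2\kappa^2}{4}R^{p\theta}\psi(h)^2.$$

Since $R^{p\theta}\psi(h)\le C\psi(R^\theta h)$, we again have $\psi(x)\le\frac\kappa2\psi(R^\theta h)$. In both cases $\psi(x+y)\ge\psi(y)\ge\kappa\psi(R^\theta h)$ by (2.2). Therefore

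$$\psi(x+y)-\psi(x)\ge\frac\kappa2\psi(R^\theta h)\ge\frac{\kappa}{2C}R^{p\theta}\psi(h),$$

which implies (3.7). ∎

**Remark 3.5.** Letting $(p,q)$ tend to $(p_\psi,q_\psi)$ shows that the exponent $\theta_\psi$ is sharp for every penalty. At the level of this exponent, no fixed dictionary of norm at most $c$ improves on $c\mathcal I$, however many atoms it has. The loss relative to $N/\sqrt{n_3}$ disappears when $c$ has order $N$. It is caused by evaluating one function on singular values and on pixel norms, which have different scales.

**Remark 3.6.** We fix the dictionary because the joint model [16, (3.5)] with fixed positive weights is not exact at all amplitudes for any of the eight functions. Take the first scene in the proof of Theorem 3.2, with $N<n_1$. If $\mathcal A*\mathcal L=\mathcal X$, then the vertical differences satisfy $(\nabla_1\mathcal A)*\mathcal L=\nabla_1\mathcal X$, so $\|\nabla_1\mathcal A\|\|\mathcal L\|\ge x$. Every feasible point with $\mathcal S=0$ thus costs at least $\min\{\alpha_1,\lambda_1\}\psi(\sqrt x)/n_3$. The point $(0,0,\mathcal X)$ costs $\lambda_2N^2\psi(x)$, which is smaller for small $x$.

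## 4. Scaling argument and recovery analysis.

This section proves Theorem 3.2(2). We treat the capped nuclear norm first, then a general penalty, and then tensors.

### 4.1. Estimates for the capped nuclear norm.

Let $K(M)=\sum_i\min\{\sigma_i(M),1\}$. By Rotfel'd's inequality,

$$|K(M+M')-K(M)|\le\min\{\operatorname{rank}M',\|M'\|_*\}. \tag{4.1}$$

**Lemma 4.1.** *Let $\Pi,\Pi'$ be the orthogonal projections onto the ranges of $B$ and $B^H$. Then every $E$ satisfies*

$$K(B+E)-K(B)\ge\|(I-\Pi)E(I-\Pi')\|_*-\|\Pi E\Pi'\|_*-\tfrac12\|E\|_F^2.$$

*Proof.* In orthonormal bases adapted to $\Pi$ and $\Pi'$, write $B+E=\begin{bmatrix}S&X\\Y&Z\end{bmatrix}$. Here $X,Y,Z$ are blocks of $E$, and $K(S)\ge K(B)-\|\Pi E\Pi'\|_*$ by (4.1). Choose a contraction $P$ such that $PS$ has singular values $\min\{\sigma_i(S),1\}$, and put $M=\begin{bmatrix}PS&PX\\Y&Z\end{bmatrix}$. Then

$$K(B+E)\ge K(M)=\|M\|_*-\sum_i(\sigma_i(M)-1)_+,\qquad\|M\|_*\ge K(S)+\|Z\|_*.$$

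Let $\boldsymbol u=(\boldsymbol u_1,\boldsymbol u_2)$ and $\boldsymbol v=(\boldsymbol v_1,\boldsymbol v_2)$ be unit singular vectors of $M$ for a singular value $\sigma$. As $\|PS\|\le1$, the arithmetic-geometric mean inequality applied to each term gives

$$\sigma=\boldsymbol u_1^HPS\boldsymbol v_1+\boldsymbol u_1^HPX\boldsymbol v_2+\boldsymbol u_2^H[Y\ Z]\boldsymbol v\le1+\tfrac12\|(PX)^H\boldsymbol u_1\|^2+\tfrac12\|[Y\ Z]\boldsymbol v\|^2.$$

Summing over orthonormal singular vectors and using Bessel's inequality, we get $\sum_i(\sigma_i(M)-1)_+\le\frac12\|E\|_F^2$. ∎

The quadratic term makes Lemma 4.1 ineffective for large perturbations. The next lemma allows us to shrink lines at a cost of $4/N$ each.

**Lemma 4.2.** *Let $B$ be $N$-spread. Let $P,Q$ be diagonal with entries in $[0,1]$, and suppose that $k$ of their diagonal entries in total differ from $1$. There is an $(N/2)$-spread matrix $B'$ such that, for every $H$,*

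$$K(B+H)-K(B)\ge K(B'+PHQ)-K(B')-4k/N.$$

*Proof.* First let $Q=I$. Choose a matrix $U$ whose columns form an orthonormal basis of the range of $B$ and for which $I-U^HP^2U=\operatorname{diag}(t_l)$. Then $0\le t_l\le1$ and

$$\sum_lt_l=\sum_i(1-P_{ii}^2)\|U^H\boldsymbol e_i\|^2\le k/N.$$

Let $U_0$ consist of the columns with $t_l\le1/2$, and put $B'=PU_0U_0^HB$. The matrix $PB-B'$ has rank at most $2k/N$, so

$$K(B+H)\ge K(PB+PH)\ge K(B'+PH)-2k/N.$$

The columns of $PU_0$ are orthogonal, with squared norms $1-t_l\ge1/2$. Hence the projection onto the range of $B'$ has diagonal entries at most $2/N$. The row space of $B'$ lies in that of $B$.

The nonzero singular values of $B'$ are those of $JU^HB$, where $J$ is diagonal with entries $\sqrt{1-t_l}$ if $t_l\le1/2$ and $0$ otherwise. We have $\operatorname{tr}(I-J)\le2\sum_lt_l\le2k/N$. Choose a contraction $V$ such that $M=U^HBV$ has singular values $\min\{\sigma_i(B),1\}$. Then

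$$K(B')\ge K(JM)=\|JM\|_*\ge\|M\|_*-\operatorname{tr}(I-J)\ge K(B)-2k/N.$$

This proves the case $Q=I$. The argument used only the column space of $B$ and did not enlarge the row space. Applying it once more to the conjugate transposes handles $Q$. ∎

For a matrix $H$, write $a_{ij}=|H_{ij}|$. For a position $e=(i,j)$ and $s>0$, define

$$\nu_e(s)=\sum_l\min\{a_{il}^2/s^2,1\}+\sum_l\min\{a_{lj}^2/s^2,1\}.$$

This is a soft count of the entries of size at least $s$ on the two lines through $e$. It is nonincreasing in $s$. From now on, $\varepsilon=10^{-7}$.

**Lemma 4.3.** *Let $B$ be $N$-spread and $0<d\le\varepsilon N$. Let $\Omega$ be a matching such that every $e\in\Omega$ satisfies*

$$a_e>0,\qquad\nu_e(a_e)\le d,\qquad\nu_e\big(\sqrt{a_e/N}\big)\le\varepsilon N. \tag{4.2}$$

*Then, with $\Lambda=N^{-1}\sum_{i,j}\min\{a_{ij},1/N\}$,*

$$K(B+H)-K(B)\ge10^{-6}\sum_{e\in\Omega}\min\{a_e,1/d\}-2\cdot10^7\Lambda.$$

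*Proof.* **Step 1: scaling.** For $e\in\Omega$, put $g_e=\min\{a_e,10^{-5}/d\}$, and let $G=\sum_eg_e$. Call $e$ and its two lines *special* if $g_e>50/N$. Give the two lines of a special $e$ the capacity $g_e$ and the factor $\sqrt{g_e/a_e}$. Give every other line the capacity $50/N$ and the factor $1$.

Denote the row and column capacities by $\rho_i$ and $\rho_j'$. Let $y_{ij}$ be $a_{ij}$ multiplied by the factors of its row and column. Since $10^{-5}/d>50/N$, a nonspecial $e\in\Omega$ has $g_e=a_e$. Thus every $e=(i,j)\in\Omega$ satisfies $y_e=g_e\le\min\{\rho_i,\rho_j'\}$.

The continuous function

$$\sum_{i,j}y_{ij}^2\exp(-\alpha_i-\beta_j)+\sum_i\rho_i\alpha_i+\sum_j\rho_j'\beta_j$$

is coercive on $\{\boldsymbol\alpha\ge0,\boldsymbol\beta\ge0\}$. Take a minimizer, and put $x_{ij}=y_{ij}\exp(-(\alpha_i+\beta_j)/2)$. The first order conditions give

$$\sum_jx_{ij}^2\le\rho_i,\qquad\sum_ix_{ij}^2\le\rho_j', \tag{4.3}$$

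with equality when $\alpha_i>0$ or $\beta_j>0$, respectively. Call the lines with $\alpha_i>0$ or $\beta_j>0$ *saturated*.

We have constructed $E=PHQ$, with $P,Q$ as in Lemma 4.2, such that $|E_{ij}|=x_{ij}\le y_{ij}\le a_{ij}$. Put $\Phi=\|E\|_F^2$. The special lines have total capacity at most $2G$, and the saturated lines have total capacity at most $2\Phi$. Each capacity is at least $50/N$. So there are at most $NG/25$ special lines and at most $N\Phi/25$ saturated lines, and no other line is scaled.

Let $B'$ be given by Lemma 4.2, let $\Pi,\Pi'$ be its projections, and put $Z=(I-\Pi)E(I-\Pi')$. Lemmas 4.1 and 4.2 yield

$$K(B+H)-K(B)\ge\|Z\|_*-\|\Pi E\Pi'\|_*-\tfrac12\Phi-\tfrac4{25}(G+\Phi). \tag{4.4}$$

**Step 2: the matching.** Call a matrix $T$ *flat* if its entries have modulus at most $2/N$ and its lines have squared Euclidean norm at most $2/N$. On special lines, use $|T_{ij}|x_{ij}\le x_{ij}^2+|T_{ij}|^2/4$. Elsewhere, use

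$$|T_{ij}|x_{ij}\le\frac{2x_{ij}}N\le x_{ij}^2+\frac2N\min\{a_{ij},1/N\}.$$

Summing shows that every flat $T$ satisfies

$$|\langle T,E\rangle|\le\ell:=\Phi+G/50+2\Lambda.$$

Since $B'$ is $(N/2)$-spread, $\Pi O\Pi'$ is flat for every contraction $O$. By duality, $\|\Pi E\Pi'\|_*\le\ell$.

Let $W$ have entries $E_e/|E_e|$ on $\Omega$ and zeros elsewhere. As $\Omega$ is a matching, $\|W\|\le1$, and $\Pi W$, $W\Pi'$, and $\Pi W\Pi'$ are flat. Moreover, $x_e=g_e$ unless a line through $e$ is saturated, and the values $g_e$ of those exceptional positions sum to at most $2\Phi$. Therefore

$$\|Z\|_*\ge\langle W,Z\rangle\ge\sum_{e\in\Omega}x_e-3\ell\ge G-2\Phi-3\ell. \tag{4.5}$$

**Step 3: large entries.** Let $E_1$ retain the entries of $E$ with $x_{ij}^2>400\rho_i\rho_j'$, and put $\Phi_0=\Phi-\|E_1\|_F^2$. If $J_i$ is the support of row $i$ of $E_1$, then (4.3) gives $\sum_{j\in J_i}\rho_j'\le1/400$. By the Cauchy–Schwarz inequality and (4.3),

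$$\|E_1\boldsymbol z\|^2\le\sum_i\Big(\sum_{j\in J_i}\rho_j'\Big)\sum_j\frac{x_{ij}^2|z_j|^2}{\rho_j'}\le\frac{\|\boldsymbol z\|^2}{400}.$$

Thus $\|E_1\|\le1/20$.

Also $|J_i|\le N/20000$. A row vector $\boldsymbol r$ supported on $J_i$ satisfies $\|\boldsymbol r\Pi'\|^2\le(2|J_i|/N)\|\boldsymbol r\|^2$. Hence $\|E_1\Pi'\|_F\le\sqrt\Phi/100$, and by symmetry $\|\Pi E_1\|_F\le\sqrt\Phi/100$. It follows that

$$\frac1{20}\|Z\|_*\ge\langle(I-\Pi)E_1(I-\Pi'),E\rangle\ge\Phi-\Phi_0-\frac{\Phi}{50}.$$

In particular,

$$\|Z\|_*\ge10\Phi-20\Phi_0. \tag{4.6}$$

Inserting the average of (4.5) and (4.6) into (4.4), we obtain

$$K(B+H)-K(B)\ge0.29\,G+0.84\,\Phi-5\Lambda-10\Phi_0. \tag{4.7}$$

**Step 4: small entries.** We have $\Phi_0\le\sum_{i,j}\min\{y_{ij}^2,400\rho_i\rho_j'\}$. There are three cases.

*Case 1. Neither line is special.* The term is $\min\{a_{ij}^2,10^6/N^2\}$. These terms total at most $10^6\Lambda$.

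*Case 2. Exactly one line is special, and it belongs to $e$.* The term is at most

$$\frac{2\cdot10^4g_e}{N}\min\{Na_{ij}^2/a_e,1\}.$$

By the last condition in (4.2), these terms total at most $0.002\,G$.

*Case 3. The row belongs to a special $e$ and the column to a special $f$, possibly equal to $e$.* Since $g_e,g_f\le10^{-5}/d$, the term is at most

$$400g_eg_f\min\Big\{\frac{a_{ij}^2}{a_ea_f},1\Big\}\le\frac{0.004}{d}\Big(g_e\min\Big\{\frac{a_{ij}^2}{a_e^2},1\Big\}+g_f\min\Big\{\frac{a_{ij}^2}{a_f^2},1\Big\}\Big).$$

By the middle condition in (4.2), these terms total at most $0.004\,G$.

Thus $\Phi_0\le10^6\Lambda+0.006\,G$, and the right-hand side of (4.7) is at least $G/10-2\cdot10^7\Lambda$. Finally, $G\ge10^{-5}\sum_e\min\{a_e,1/d\}$. ∎

### 4.2. General penalties and tensors.

**Proposition 4.4.** *Let $B$ be $N$-spread, $0<d\le\varepsilon N$, and $\Omega$ a matching. Suppose that each $e\in\Omega$ satisfies $a_e>0$, $\nu_e(a_e)\le d$, and $\nu_e(\sqrt{b_ea_e/N})\le\varepsilon N$ for some $b_e>0$. Then every penalty $\psi$ satisfies*

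$$\|B+H\|_\psi-\|B\|_\psi\ge\frac{10^{-6}}d\sum_{e\in\Omega}\big(\psi(b_e+da_e)-\psi(b_e)\big)-\frac{2\cdot10^7}{N^2}\sum_{i,j}\psi(Na_{ij}). \tag{4.8}$$

*Proof.* First let $\psi(x)=\min\{x,\tau\}$ with $\tau>0$. Apply Lemma 4.3 to $B/\tau$, $H/\tau$, and the matching $\{e\in\Omega:b_e\le\tau\}$. Its hypotheses hold because $\nu_e$ is nonincreasing. The increment $\psi(b_e+da_e)-\psi(b_e)$ vanishes if $b_e>\tau$ and is at most $\min\{da_e,\tau\}$ otherwise. Multiplying the conclusion of the lemma by $\tau$ therefore gives (4.8).

For general $\psi$, choose $R$ larger than every argument of $\psi$ in (4.8). Let $\mu$ be the positive measure on $(0,R]$ for which $\mu((x,R])$ is the right derivative of $\psi$ at $x\in(0,R)$. Then $\psi(x)=\int\min\{x,\tau\}\,d\mu(\tau)$ on $[0,R]$. Since (4.8) is linear in $\psi$, integration completes the proof. ∎

*Proof of Theorem 3.2(2).* Put $N'=C_0N$. By (3.3), $d\le N\le\varepsilon N'$. Write the feasible pair as $(\mathcal B^\natural+\mathcal H,\mathcal S^\natural-\mathcal H)$, and set

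$$t_{ij}=\|\mathcal H(i,j,:)\|_F,\qquad\Delta=\|\mathcal B^\natural+\mathcal H\|_\psi-\|\mathcal B^\natural\|_\psi.$$

For $e=(i,j)$, put $w_e=\sum_l\phi(t_{il})+\sum_l\phi(t_{lj})$. Call $e$ *dominant* if $\phi(t_e)>4w_e/d$.

**Step 1: selecting frequencies.** Fix a dominant $e$, and write $t=t_e>0$, $w=w_e>0$, and $h_k=|\bar H^{(k)}_e|$. Let $\nu^{(k)}_e$ be the soft count for $\bar H^{(k)}$. Since $w/N<\phi(t)$, there is $s>0$ with $\phi(s)=w/N$.

Let $f$ run over the row of $e$ and then over its column. For every $\xi>0$, (2.1) and (2.2) give

$$\frac1{n_3}\sum_{k:\,h_k>0}h_k^2\,\nu_e^{(k)}(\xi h_k)\le\sum_f\min\{t_f^2/\xi^2,t^2\}\le\frac{t^2w}{\phi(\xi t)}. \tag{4.9}$$

For $\xi=1$, the right-hand side is at most $t^2d/4$. For $\xi=\xi_0:=10^{-8}s/t$, it is at most $10^8Nt^2=t^2\varepsilon N'/10$. Define

$$I_e=\big\{k:\ h_k>0,\ \nu_e^{(k)}(h_k)\le d,\ \nu_e^{(k)}(\xi_0h_k)\le\varepsilon N'\big\}.$$

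Markov's inequality gives $\sum_{k\in I_e}h_k^2\ge(1-\frac14-\frac1{10})n_3t^2$. Hence

$$\sum_{k\in I_e}h_k\ge\tfrac12\sqrt{n_3}\,t. \tag{4.10}$$

Put $a=s^2/t$ and $b_e=\sqrt{n_3}\,Na$. Since $h_k\le\sqrt{n_3}\,t$, we have $\sqrt{b_eh_k/N'}\ge\xi_0h_k$. Thus, in each slice $k\in I_e$, the position $e$ meets the hypotheses of Proposition 4.4 with parameters $N'$, $d$, and $b_e$.

The function $x\mapsto\psi(b_e+x)-\psi(b_e)$ is nondecreasing and concave, and it vanishes at zero. By its subadditivity, (4.10), and (T2) with $h=t$,

$$\begin{aligned}\frac1{n_3}\sum_{k\in I_e}\big(\psi(b_e+dh_k)-\psi(b_e)\big)&\ge\tfrac12\big(\tilde\psi(Na+dt)-\tilde\psi(Na)\big)\\&\ge\tfrac12\big(d^2\phi(t)-2dw\big)\ge\tfrac14d^2\phi(t).\end{aligned} \tag{4.11}$$

**Step 2: one matching.** Jensen's inequality, (2.1), (2.2), and (T1) give

$$\frac1{n_3}\sum_k\psi\big(N'|\bar H^{(k)}_{ij}|\big)\le\psi(N't_{ij})\le C_0N^2\phi(t_{ij}).$$

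Hence the last term of (4.8), with $N'$ in place of $N$ and averaged over the slices, is at most $2\cdot10^7|\mathcal H|_\phi/C_0\le\frac14|\mathcal H|_\phi$.

Let $\Omega'$ be any matching. In slice $k$, apply Proposition 4.4 to those dominant $e\in\Omega'$ for which $k\in I_e$. Averaging over $k$ and using (4.11) gives

$$\Gamma:=\Delta+\tfrac14|\mathcal H|_\phi\ge\frac{d}{4\cdot10^6}\sum_{e\in\Omega'\text{ dominant}}\phi(t_e)\ge0.$$

The other positions of $\Omega'$ contribute at most $(4/d)\sum_{e\in\Omega'}w_e\le8|\mathcal H|_\phi/d$ to $|\mathcal H_{\Omega'}|_\phi$. Therefore

$$|\mathcal H_{\Omega'}|_\phi\le\big(4\cdot10^6\,\Gamma+8|\mathcal H|_\phi\big)/d.$$

**Step 3: the error bound.** By König's edge coloring theorem, $\Omega$ is a union of at most $d/C_0$ matchings. Consequently,

$$2|\mathcal H_\Omega|_\phi\le\Gamma+\tfrac14|\mathcal H|_\phi=\Delta+\tfrac12|\mathcal H|_\phi.$$

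Subadditivity of $\phi$, applied tube by tube, gives

$$|\mathcal S^\natural-\mathcal H|_\phi-|\mathcal S^\natural|_\phi\ge|\mathcal H|_\phi-2|\mathcal H_\Omega|_\phi-2|\mathcal S^\natural_{\Omega^c}|_\phi.$$

Combining the last two inequalities, we find

$$F(\mathcal L,\mathcal S)-F(\mathcal B^\natural,\mathcal S^\natural)\ge\tfrac12|\mathcal H|_\phi-2|\mathcal S^\natural_{\Omega^c}|_\phi,$$

which is (3.2). If $\mathcal S^\natural$ is supported on $\Omega$, every $\mathcal H\ne0$ strictly increases the objective. The true pair is then the unique minimizer. ∎

## 5. Examples.

### 5.1. Thresholds of different nonconvex functions.

Table 1 applies Theorem 3.4 to the functions of [16, Theorem 3.2]. The indices follow by letting $x\to0$ and $x\to\infty$ in $\psi(tx)/\psi(x)$. In every case, (3.4) holds with $(p,q)=(p_\psi,q_\psi)$ and $C=1$. The upper and lower bounds therefore match up to absolute constants, uniformly in all shape parameters.

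**Table 1.** *Order of the largest $d$ for which $(N,d)$-exactness is possible, over all weights and all fixed dictionaries with $\|\mathcal A\|\le1$. Here $0<r<1$.*

| Penalty | $(p_\psi,q_\psi)$ | Order of $d$ |
|---|---|---|
| L1 | $(1,1)$ | $N/\sqrt{n_3}$ |
| Lp with exponent $r$ | $(r,r)$ | $N/\sqrt{n_3}$ |
| Capped Lp with exponent $r$ | $(0,r)$ | $N^{1-r/2}/\sqrt{n_3}$ |
| MCP, logarithm, capped L1, capped MCP, capped logarithm | $(0,1)$ | $\sqrt{N/n_3}$ |

### 5.2. One scene that defeats every weight.

Let $\mathcal A=\mathcal I$, $\psi(x)=\min\{x/v,1\}$, and $\phi=\lambda\psi$. Let the background be an $N\times N$ block with value $v/N$ in the first band. On disjoint rows and columns, place a $d\times d$ anomaly with constant spectrum and tube norm $v$. The objective is additive over the two blocks.

Moving the background into $\mathcal S$ changes its cost from $1$ to $\lambda N$. Moving the anomaly into $\mathcal L$ changes its cost from $\lambda d^2$ to $1/n_3$. So if $d^2n_3>N$, the true pair is not a minimizer for any $\lambda$. For the $100\times100\times205$ format used in [16], this happens with $N=99$ and one anomalous pixel.

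The pixel norms of the two blocks differ by a factor of $N$. The example is a worst case and does not contradict the detection scores reported in [16].

### 5.3. Effect of the background in the second test.

Test (T1) prevents the background from being declared anomalous, and (T2) at $a=0$ prevents the anomaly from being absorbed. These two conditions alone do not characterize exactness. Let $n_3=1$, let $N\ge16$ be an integer, and take

$$\psi(x)=\min\{x,1\},\qquad\phi(x)=\frac{\min\{Nx,1\}}{N^2}+\frac4N\min\Big\{\frac{x}{25N},1\Big\}.$$

Then (T1) holds. For $1\le d\le\sqrt N/4$, each of the two terms of $d^2\phi(h)$ is at most $\psi(dh)/4$, so (T2) holds at $a=0$.

Now fix an integer $J\ge1$, and consider (T2) at $(JN,d)$ with $a=1/(JN)$ and $h=25N$. The increment of $\psi$ is zero, $\phi(h)\ge4/N$, and $\phi(\sqrt{ah})\le\phi(5)\le9/(5N^2)$. Hence (T2) forces $d\le9J/10$. By Theorem 3.2(1), the model is not $(JN,J)$-exact once $n_1,n_2\ge JN+J$. The two simpler conditions suggest order $\sqrt N$ anomalies per line, yet the model is not even $(N,1)$-exact.

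## 6. Conclusions and future work.

For an orthogonal dictionary, uniform exact recovery by two concave penalties is decided, up to absolute constants, by two scalar inequalities. For the common penalty of Yu and Bai and fixed dictionaries of norm at most $c\le N$, the threshold has order $c(N/c)^{\theta_\psi}/\sqrt{n_3}$ for each of their eight functions. The exponent $\theta_\psi$ is sharp throughout their class.

The constant $C_0$ has not been optimized and is far too large for the recovery statement to apply at practical image sizes. Reducing it is a natural next step. It also remains to find a corresponding criterion for dictionaries that depend on the data, and to decide when an efficient algorithm reaches the global minimizers studied here.
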